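# Shot Complexity of Low-Rank Quantum Kernel Acquisition: A Square-Root Law for Frobenius Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank methods acquire an $n\times n$ quantum fidelity kernel by measuring $r$ of its columns, at a cost linear in $r$. We study the least number of overlap shots needed to reach root-mean-square entry error $\varepsilon$. Let $r\ge4$, $n\ge2r^{3/2}\log r$ and $\varepsilon\le\min\{1/400,r^{-1/2}\}$. We prove that the worst-case cost for pure-state fidelity kernels of rank at most $r$ is $\Theta(n\sqrt r/\varepsilon^2)$, with no restriction on the number of qubits. General positive-semidefinite kernels of the same rank require $\Omega(nr/\varepsilon^2)$ shots.

We also determine when the saving disappears. Suppose that $r$ Cholesky pivots leave residual diagonals at most $\tau\le\varepsilon$, and that $n\ge r^{3/2}\log^3(r/\varepsilon)$. The worst-case cost is then $n\varepsilon^{-2}\min\{r,\sqrt r+\sqrt\tau/\varepsilon^2\}$, up to a factor $O(\log(1/\varepsilon))$. The underlying reason is that the pure states in any $r$-dimensional space of Hermitian operators have metric entropy $O(\sqrt r\log(1/\delta))$ at scale $\delta$. Our lower bounds allow adaptive measurements. Our upper bounds use non-adaptive measurements and exponential-time classical processing.

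## 1 INTRODUCTION

A quantum kernel method encodes each input as a quantum state and passes the pairwise fidelities to a classical learner (Havlíček et al., 2019). Each circuit execution, or shot, returns one random bit about one fidelity. Acquiring the Gram matrix is therefore a statistical estimation problem whose cost is counted in shots.

Low rank reduces this cost. Do and Nguyen (2026) analyze ICAQKL, which runs pivoted incomplete Cholesky on finite-shot estimates. It measures about $nr$ entries and stops at a prescribed rank or residual tolerance. The count $nr$ looks optimal, because a positive-semidefinite (PSD) matrix of rank $r$ has about $nr$ free parameters.

Their analysis uses only positive semidefiniteness, the unit diagonal and Bernoulli sampling. A fidelity kernel has one further property: its feature vectors are rank-one projectors. We ask how much this property can save.

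If the states lie in $\mathbb C^d$ and the rank takes its largest possible value $d^2$, each state has only $O(\sqrt r)$ parameters. The difficulty is that the states of a rank-$r$ kernel may span as many as $r$ dimensions. We show that $O(\sqrt r)$ is nevertheless the right number of parameters per data point, apart from a shared description of size about $r^2$.

Our contributions are the following. They are stated here for small $\varepsilon$ and large $n$, as in the abstract; Section 4 gives the general bounds.

- **Geometry of pure states near a subspace.** The number of $2\delta$-separated pure states within $\delta^2/2$ of an $r$-dimensional operator space is at most $(14/\delta)^{10\sqrt r}$ (Theorem 1). At distance $6\delta^2$ there can be $e^{\Omega(r)}$.

- **Optimal shot complexity at exact rank.** Rank-$r$ fidelity kernels cost $\Theta(n\sqrt r/\varepsilon^2)$ shots in Frobenius error. Any guarantee valid for all rank-$r$ PSD kernels needs $\Omega(\sqrt r)$ times as many (Theorem 3).

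- **Dependence on the Cholesky tolerance.** For $\tau\le\varepsilon$, and up to a logarithmic factor, the saving persists until $\tau=r\varepsilon^4$ and is gone at $\tau=r^2\varepsilon^4$ (Theorem 4).

- **Fewer distinct circuits.** For $\tau\le\varepsilon^4$, measuring $O(n\sqrt r\log(1/\varepsilon))$ entries determines 99% of all entries to accuracy $O(\varepsilon)$ (Corollary 1).

## 2 RELATED WORKS

Pivoted Cholesky is a classical tool for kernel learning (Fine and Scheinberg, 2001). The closest works on quantum kernels are Do and Nguyen (2026) and Naveh et al. (2021). The latter complete the kernel from blocks that overlap in at least $r$ indices. Both use on the order of $r$ entries per data point. Xu et al. (2026) allocate shots according to the sensitivity of the learner. Gentinetta et al. (2024) and Gil-Fuster et al. (2026) study the cost of training and of inference.

In noisy matrix completion, the cost under a rank constraint is $nr/\varepsilon^2$ up to logarithms (Koltchinskii et al., 2011). Under a max-norm constraint it is $n/\varepsilon^4$ (Cai and Zhou, 2013). These known rates appear as two of the three regimes in Theorem 4. Ongie et al. (2017) reduce sampling by assuming that the columns lie on an algebraic variety. Here the variety and its dimension bound follow from rank and purity alone.

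Our proofs borrow several ideas. Reweighting by powers of overlaps is in the spirit of Barak et al. (2017), whose bound involves the square root of the ambient dimension and concerns the mean of a distribution. For real amplitudes, Lemma 2 follows from the theorem of Eakin and Sathaye (1976); see Caviglia (2022). For complex amplitudes we combine the minimal-ratio device of Petridis (2012) with the rank argument of Flanders (1962). Bounding a packing through a diagonally dominant polynomial matrix is standard (Alon, 2009). So are estimation by local entropy (Birgé, 1983), the log-determinant argument in Lemma 4 (Srinivas et al., 2010) and the van Trees inequality (Gill and Levit, 1995).

## 3 PRELIMINARIES

**Fidelity kernels.** Let $\psi_1,\dots,\psi_n$ be unit vectors in a complex Hilbert space of any finite dimension, and put $\rho_i=\psi_i\psi_i^*$. Their fidelity kernel is
$$K_{ij}=|\psi_i^*\psi_j|^2=\langle\rho_i,\rho_j\rangle .$$
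Inner products, norms and distances of operators are Hilbert–Schmidt. The trace distance is
$$\operatorname{td}(\psi,\phi)=\sqrt{1-|\phi^*\psi|^2}=\|\psi\psi^*-\phi\phi^*\|/\sqrt2 .$$

**Cholesky residuals.** After exact Cholesky elimination on a pivot set $P$, the $i$th residual diagonal is the squared distance from $\rho_i$ to $\operatorname{span}\{\rho_p:p\in P\}$.

**Definition 1 (Kernel classes).** $\mathcal Q(n,r,\tau)$ is the set of $n\times n$ fidelity kernels for which some set of at most $r$ pivots leaves every residual diagonal at most $\tau$. In particular, $\mathcal Q(n,r,0)$ consists of the fidelity kernels of rank at most $r$. The class $\mathcal P(n,r)$ consists of all $n\times n$ PSD matrices of rank at most $r$ with unit diagonal and entries in $[0,1]$.

**Finite-shot access.** A shot at $(i,j)$ returns an independent $\operatorname{Bernoulli}(K_{ij})$ bit. A procedure knows the kernel class and learns about $K$ only through shots. It may be randomized, and each pair may depend on all earlier outcomes. Error is measured by $\|A\|_n=\|A\|_F/n$.

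**Definition 2 (Shot complexity).** $T^\star(\mathcal K,\varepsilon)$ is the least $T$ for which some procedure using at most $T$ shots achieves $\mathbb E\|\widehat K-K\|_n^2\le\varepsilon^2$ for every $K\in\mathcal K$.

The letters $c$ and $C$ denote positive absolute constants. Except in Theorem 1, we assume throughout that
$$r\ge4,\qquad n\ge3r,\qquad 0<\varepsilon\le1/400 .$$

## 4 METHODOLOGY

We first bound the size of the kernel classes and then convert these bounds into shot counts. Complete proofs are in the Appendix.

### 4.1 Geometry of Low-Rank Fidelity Kernels

**Theorem 1 (Pure states near a subspace).** *Let $V$ be a real vector space of Hermitian operators with $\dim V\le r$, and let $0<\delta\le1/2$. Suppose that unit vectors $\psi_1,\dots,\psi_N$ satisfy $\operatorname{dist}(\rho_a,V)\le\delta^2/2$ for all $a$, and $\operatorname{td}(\psi_a,\psi_b)\ge2\delta$ for $a\ne b$. Then*
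$$N\le(14/\delta)^{10\sqrt r}.$$

*Proof sketch.* Choose $\phi$ to maximize $\sum_a|\phi^*\psi_a|^{2k}$, and weight each state by its term in this sum. Maximality forces the components orthogonal to $\phi$ to have fourth moment $O(k^{-2})$ in every direction. Their projectors lie near an $r$-dimensional space, so their norms have fourth moment $O(r/k^2)$. Once $k$ is of order $\sqrt r/\delta^2$, one state carries most of the weight.

**Remark 1.** The exponent has the right order, since the pure states of $\mathbb C^d$ form a manifold of dimension $2d-2$ in a space of dimension $d^2$. The distance $\delta^2/2$ is also optimal up to a constant. For $\delta\le1/4$, take the states $\sqrt{1-6\delta^2}\,e_0+\sqrt6\,\delta v$, where $v$ ranges over $e^{\Omega(r)}$ real unit vectors in $\operatorname{span}\{e_1,\dots,e_{r-1}\}$ with pairwise inner products at most $1/2$. These states are $2\delta$-separated. Their projectors lie within $6\delta^2$ of the span of $e_0e_0^*$ and the $r-1$ operators $e_0e_j^*+e_je_0^*$.

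At exact rank we prove a local bound for the whole matrix, with no dependence on the scale.

**Theorem 2 (Local packing at exact rank).** *Let $\delta>0$. If all pairwise $\|\cdot\|_n$-distances in $\mathcal N\subset\mathcal Q(n,r,0)$ lie in $[\delta,4\delta]$, then*
$$\log|\mathcal N|\le C\,(n\sqrt r+r^2\log r).$$

*Proof sketch.* We describe the kernel through at most $r$ reference states and $3\lceil\sqrt r\rceil$ linear functionals of each state. The coordinates of a state are eigenvalues of matrices built from these data. This bounds the number of independent low-degree polynomials on $\mathcal N$.

### 4.2 Optimal Acquisition at Exact Rank

The upper bounds in Theorems 3 and 4 are attained by the following estimator.

> **Algorithm 1: Least-squares kernel acquisition**
>
> **Require:** class $\mathcal K$, accuracy $\varepsilon$, budget $T$
>
> 1. Fix a maximal $(\varepsilon/3)$-separated set $\mathcal N\subset\mathcal K$.
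> 2. Draw $T$ independent uniform pairs $(i_t,j_t)\in[n]^2$, and take one shot $o_t$ at each.
> 3. Return $\widehat K\in\arg\min_{F\in\mathcal N}\sum_t(F_{i_tj_t}-o_t)^2$.

**Theorem 3 (Square-root law).** *For fidelity kernels of rank at most $r$,*
$$T^\star(\mathcal Q(n,r,0),\varepsilon)\le C\varepsilon^{-2}\min\{n\sqrt r+r^2\log r,\ n\varepsilon^{-2}\},$$
$$T^\star(\mathcal Q(n,r,0),\varepsilon)\ge c\,\varepsilon^{-2}\big(n\min\{\sqrt r,\varepsilon^{-2}\}+r\min\{r,\varepsilon^{-2}\}\big).$$
*For general kernels,*
$$T^\star(\mathcal P(n,r),\varepsilon)\ge c\,n\varepsilon^{-2}\min\{r,\varepsilon^{-2}\}.$$

When $n\ge r^{3/2}\log r$, the first two bounds agree up to a constant. When $\varepsilon\le r^{-1/2}$, they agree up to $O(\log r)$ for every $n\ge3r$. The third bound limits every refinement of ICAQKL that remains valid on $\mathcal P(n,r)$, whatever pivot rule, regularization or shot allocation it uses.

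### 4.3 Dependence on the Cholesky Tolerance

**Theorem 4 (Rank–tolerance–shot trade-off).** *Let $0\le\tau\le\varepsilon$, and put*
$$D=\min\Big\{r,\ \sqrt r+\frac{\sqrt\tau}{\varepsilon^2},\ \frac1{\varepsilon^2}\Big\}.$$
*Then*
$$c\,\frac{nD}{\varepsilon^2}\ \le\ T^\star(\mathcal Q(n,r,\tau),\varepsilon)\ \le\ C\,\frac{nD\log(1/\varepsilon)+r^2\log^3(r/\varepsilon)}{\varepsilon^2}.$$

*Proof sketch.* Theorem 1 describes each state to within about $\tau^{1/4}$ using about $\sqrt r$ parameters. A displacement of that size has about $\sqrt\tau/\varepsilon^2$ further parameters that matter at accuracy $\varepsilon$. The lower bound perturbs states in that many directions and uses the fact that one shot carries bounded Fisher information.

The number of distinct circuits can also be reduced.

**Corollary 1 (Distinct entries).** *Let $K\in\mathcal Q(n,r,\varepsilon^4)$. There is a non-adaptive procedure that measures*
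$$M=O\big(n\sqrt r\log(1/\varepsilon)+r^2\log^3(r/\varepsilon)\big)$$
*entries with $O(\varepsilon^{-2}\log M)$ shots each. With probability at least $0.99$, it returns a fidelity kernel that is within $26\varepsilon$ of $K$ on at least 99% of the entries.*

**Computational characteristics.** Table 1 collects the rates. Algorithm 1 searches an exponentially large set, so it establishes what is statistically possible. ICAQKL, in comparison, needs only $O(nr^2)$ arithmetic operations.

*Table 1: Worst-case shot complexity for $\tau\le\varepsilon\le r^{-1/2}$ and $n\ge r^{3/2}\log^3(r/\varepsilon)$. The symbol $\widetilde\Theta$ hides one factor $\log(1/\varepsilon)$.*

| Kernel class | Shots |
|---|---|
| PSD, rank $r$ | $\Omega(nr/\varepsilon^2)$ |
| Fidelity, rank $r$ | $\Theta(n\sqrt r/\varepsilon^2)$ |
| Fidelity, $\tau\le r\varepsilon^4$ | $\widetilde\Theta(n\sqrt r/\varepsilon^2)$ |
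| Fidelity, $r\varepsilon^4\le\tau\le r^2\varepsilon^4$ | $\widetilde\Theta(n\sqrt\tau/\varepsilon^4)$ |
| Fidelity, $\tau\ge r^2\varepsilon^4$ | $\widetilde\Theta(nr/\varepsilon^2)$ |

## 5 CONCLUSION

For large datasets and small Frobenius error, purity lowers the shot cost of a rank-$r$ kernel from order $nr/\varepsilon^2$ to order $n\sqrt r/\varepsilon^2$, and no procedure based on overlap shots does better. For approximately low-rank kernels, the ratio $\tau/\varepsilon^4$ determines how much of this saving remains. We do not claim optimality for spectral error, maximum entry error or classification accuracy. It remains open whether a polynomial-time estimator attains the square-root rate.

## A THEORETICAL ANALYSIS

We prove the two geometric theorems first. We then construct covers of the kernel classes, derive the upper bounds, and finish with the lower bounds.

### A.1 Pure States Near a Subspace

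**Lemma 1 (Trace inequality).** *Let $W$ be a subspace of dimension at most $r$ in a real inner-product space. If $w_a\ge0$ and $\operatorname{dist}(Y_a,W)\le\|Y_a\|/2$ for all $a$, then*
$$\Big(\sum_aw_a\|Y_a\|^2\Big)^2\le\frac{16r}{9}\sum_{a,b}w_aw_b\langle Y_a,Y_b\rangle^2 .$$

*Proof.* Put $\Sigma=\sum_aw_aY_a\otimes Y_a$, and let $\Pi$ be the orthogonal projection onto $W$. Then
$$\tfrac34\operatorname{tr}\Sigma\le\operatorname{tr}(\Pi\Sigma)\le\sqrt r\,(\operatorname{tr}\Sigma^2)^{1/2}.$$
Squaring gives the claim. ∎

**Proof of Theorem 1.** Put $s=\lceil4\sqrt r\rceil$. For each integer $k\ge2$, define
$$Z_k=\max_{|\phi|=1}\sum_a|\phi^*\psi_a|^{2k}.$$
Fix $k$ and a maximizer $\phi$. The weights $w_a=|\phi^*\psi_a|^{2k}/Z_k$ sum to one. Weighted sums below run over the indices with $w_a>0$. For these indices, write
$$\psi_a=(\phi^*\psi_a)(\phi+y_a),\qquad y_a\perp\phi,$$
so that $|\phi^*\psi_a|^2=1/(1+|y_a|^2)$.

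*Step 1: directional fourth moments.* Let $u\perp\phi$ be a unit vector and let $z\in\mathbb C$. Comparing $\phi$ with $(\phi+\bar zu)/\sqrt{1+|z|^2}$ gives
$$\sum_aw_a|1+z\,u^*y_a|^{2k}\le(1+|z|^2)^k .$$
Average over the circle $|z|^2=2/k$. For any $v\in\mathbb C$, the mean of $|1+zv|^{2k}$ is
$$\sum_j\binom kj^2|zv|^{2j}\ge1+(k-1)^2|v|^4 .$$
Therefore
$$\sum_aw_a|u^*y_a|^4\le\frac{e^2-1}{(k-1)^2}.\tag{1}$$

*Step 2: total fourth moment.* Call $a$ *far* if $\operatorname{td}(\psi_a,\phi)\ge\delta$. By separation, at most one index is not far.

Let $Q=I-\phi\phi^*$. For far $a$, the operator $Q\rho_aQ$ has norm at least $\delta^2$ and lies within $\delta^2/2$ of $W=QVQ$. Its multiple $Y_a=y_ay_a^*$ therefore satisfies the hypothesis of Lemma 1. Put $\mu=\sum_{a\text{ far}}w_a|y_a|^4$. Lemma 1 and (1) give
$$\mu^2\le\frac{16r}9\sum_{a,b\text{ far}}w_aw_b|y_b^*y_a|^4\le\frac{16r}{9}\cdot\frac{e^2-1}{(k-1)^2}\,\mu .$$
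Hence
$$\mu\le s^2/(k-1)^2.\tag{2}$$

*Step 3: comparing $Z_k$ with $Z_{k+1}$.* An index that is not far has $|y_a|^2\le\delta^2/(1-\delta^2)\le4\delta^2/3$. By (2) and Cauchy–Schwarz,
$$\sum_aw_a|y_a|^2\le\frac{s}{k-1}+\frac{4\delta^2}3 .$$
Use the same $\phi$ in the definition of $Z_{k+1}$ and apply Jensen's inequality:
$$\frac{Z_{k+1}}{Z_k}\ge\sum_a\frac{w_a}{1+|y_a|^2}\ge\Big(1+\frac s{k-1}\Big)^{-1}e^{-4\delta^2/3}.\tag{3}$$

*Step 4: the endpoints.* Let $\ell=\lceil2s/\delta^2\rceil$. At $k=\ell+1$, inequality (2) gives $\mu\le\delta^4/4$. Far indices have $|y_a|\ge\delta$, so their total weight is at most $1/4$. One index thus has weight at least $3/4$, which forces $Z_{\ell+1}\le4/3$.

At $k=2$, apply Lemma 1 to the operators $\rho_a$ with unit weights:
$$Z_2\ge\frac1N\sum_{a,b}\langle\rho_a,\rho_b\rangle^2\ge\frac{9N}{16r}.$$
Multiply (3) over $k=2,\dots,\ell$. Using $3r\le2^s$, $\ell-1\le2s/\delta^2$ and $\delta\le1/2$, we obtain
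$$N\le3r\binom{\ell-1+s}{s}e^{8s/3}\le\Big(2e^{11/3}\big(1+2\delta^{-2}\big)\Big)^s\le(14/\delta)^{2s}.$$
Since $s\le5\sqrt r$, the theorem follows. ∎

### A.2 Local Packing at Exact Rank

For spaces $A$ and $X$ of complex functions on a finite set, $AX$ denotes the span of pointwise products. The space of conjugates of functions in $A$ is $\bar A$. In this subsection $s=\lceil\sqrt r\rceil$ and $m=3s$.

**Lemma 2 (Few multipliers suffice).** *If $A\ne0$ and $\dim(A\bar A)\le r$, there is a nonzero subspace $X\subset\bar A$ such that*
$$AX=t_1X+\dots+t_mX$$
*for almost every $(t_1,\dots,t_m)\in A^m$.*

*Proof.* Choose a nonzero $X\subset\bar A$ that minimizes $\lambda=\dim(AX)/\dim X$. A one-dimensional subspace shows that $\lambda\le\dim A$, and the subspace $\bar A$ shows that $\lambda\le r/\dim A$. Thus $\lambda\le\sqrt r$.

Let $y_j$ be the largest possible dimension of $t_1X+\dots+t_jX$, with $y_0=0$, and put $g_j=y_j-y_{j-1}$. For almost every tuple, $Y_J=\sum_{a\in J}t_aX$ has dimension $y_{|J|}$ for all $J\subset[m]$. Fix such a tuple and define
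$$N_J=\{x\in X:Ax\subset Y_J\}.$$
We claim that for $|J|=j\ge1$,
$$g_{j+1}\le\operatorname{codim}_XN_J\le g_j,\tag{4}$$
where the left inequality is asserted for $j<m$.

For the left inequality, take $b\notin J$. The map $x\mapsto t_bx\bmod Y_J$ has rank $g_{j+1}$ and vanishes on $N_J$.

For the right inequality, take $a\in J$. The map $x\mapsto t_ax\bmod Y_{J\setminus a}$ has rank $g_j$, and no other multiplier in $A$ gives a larger rank. Choose $x_1,\dots,x_{g_j}$ with independent images. Suppose that $x$ is in the kernel but $fx\notin Y_J$ for some $f\in A$. For small $z\ne0$, the vectors
$$(t_a+zf)x_1,\ \dots,\ (t_a+zf)x_{g_j},\qquad z^{-1}(t_a+zf)x\equiv fx$$
are independent modulo $Y_{J\setminus a}$, which is impossible. So the kernel lies in $N_J$, and (4) follows.

By (4), $g_1\ge\dots\ge g_m$. If $g_m=0$, then $N_{[m]}=X$ and the lemma holds. Assume for contradiction that $g_m\ge1$.

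Suppose that $g_j=g_{j+2}=g$ for some $s\le j\le m-2$, and take $J=[j+1]$. By (4), the space $N_J$ and all its subspaces $N_{J\setminus a}$ have codimension $g$. They therefore equal a single space $N$. The natural map
$$Y_J\to\bigoplus_{a\in J}Y_J/Y_{J\setminus a}$$
vanishes on $AN$. It is onto, because $t_aX$ maps onto the $a$th summand and to zero in the others. By minimality of $\lambda$,
$$(j+1)g\le\dim AX-\dim AN\le\lambda(\dim X-\dim N)=\lambda g .$$
This is impossible, since $j+1>\lambda$.

Hence $g_j\ge g_{j+2}+1$ for $s\le j\le m-2$, so $g_s\ge s+1$. Then $r\ge y_s\ge s(s+1)>r$, a contradiction. ∎

**Proof of Theorem 2.** The set $\mathcal N$ is bounded and separated, hence finite. Independent vectors have independent projectors, so each $K\in\mathcal N$ can be realized by states in $\mathbb C^r$. Fix one realization of each kernel.

*Step 1: splitting the states into stages.* Consider one kernel and put $I_1=[n]$. Given $I_\ell\ne\emptyset$, let $A$ be the space of functions $i\mapsto u^*\psi_i$ on $I_\ell$. The space $A\bar A$ is spanned by the matrix entries of $\rho_i$, viewed as functions of $i$, so it has dimension at most $r$. Lemma 2 gives
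$$X=\{i\mapsto\psi_i^*u:u\in E_\ell\}$$
for a nonzero subspace $E_\ell\subset\operatorname{span}\{\psi_i:i\in I_\ell\}$. Define
$$I_{\ell+1}=\{i\in I_\ell:\psi_i\perp E_\ell\},\qquad S_\ell=I_\ell\setminus I_{\ell+1}.$$

The spaces $E_\ell$ are mutually orthogonal, so the process ends within $r$ stages. After a unitary change of basis, they are consecutive blocks of coordinates. For $i\in S_\ell$, let $x_i\ne0$ be the conjugate of the $\ell$th block of $\psi_i$.

There are finitely many kernels and stages. We can therefore fix one matrix $\Gamma\in\mathbb C^{m\times r}$ whose rows give valid multipliers in every application of Lemma 2. Put $t_i=\Gamma\psi_i$. The lemma says that, on each $S_\ell$, the vector $\psi_i\otimes x_i$ is a fixed linear function of $t_i\otimes x_i$.

*Step 2: reference states.* Choose $B_\ell\subset S_\ell$ so that $\{t_b\otimes x_b:b\in B_\ell\}$ is a basis of $\operatorname{span}\{t_i\otimes x_i:i\in S_\ell\}$. Choose a set $J_\ell$ of coordinates on which these basis vectors form the columns of an invertible matrix $M_\ell$. For $i\in S_\ell$,
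$$\psi_i\otimes x_i=\sum_{b\in B_\ell}\big[M_\ell^{-1}(t_i\otimes x_i)_{J_\ell}\big]_b\;\psi_b\otimes x_b.\tag{5}$$

Let $B=\bigcup_\ell B_\ell$. The $\ell$th column block of $\Gamma\rho_i$ equals $t_ix_i^{\top}$ for $i\in S_\ell$, and it vanishes for $i$ in later stages. Applying this to the earliest stage occurring in a linear relation shows that $\{\rho_b:b\in B\}$ is independent. Thus $|B|\le r$.

The *type* of a kernel records the block sizes, the set $B$, the sets $J_\ell$, and for each $i$ the position $c(i)\in[r]$ of a nonzero coordinate of $x_i$. This position also determines the stage of $i$. There are at most
$$2^r\,2^n\,(mr+1)^r\,r^n=e^{O(n\log r)}$$
types. It suffices to bound the number $N\ge2$ of kernels of one type. From now on, every quantity is regarded as a function on these $N$ kernels.

*Step 3: counting polynomials.* Let $\xi$ list the coordinates of the states $\psi_b$, $b\in B$, together with their conjugates. It has at most $2r^2$ entries. Let $t$ list the $nm$ coordinates of the vectors $t_i$.

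The function $\Delta=\prod_\ell\det M_\ell$ never vanishes and has degree at most $2r$ in $\xi$. By (5) and Cramer's rule, each coordinate $z$ of $\psi_i$ satisfies
$$\Delta\,z\,x_i=P_z(\xi,t)\,x_i.\tag{6}$$
Here $P_z$ is a matrix of polynomials determined by the type. Its entries have degree at most $2r$ in $\xi$ and at most $1$ in $t$.

Fix $k\ge1$. The function $\omega=\Delta^{2k}\prod_ix_{i,c(i)}$ never vanishes. Let $U$ be the span of the functions
$$\xi^\alpha t^\beta\prod_ix_{i,c'(i)},\qquad|\alpha|\le4kr,\quad|\beta|\le2k,$$
over all choices of coordinates $c'(i)$. Consider a monomial of degree at most $2k$ in the unconjugated coordinates of the states. Applying (6) once for each of its factors shows that its product with $\omega$ lies in $U$.

Each $K_{ij}$ has degree two in the coordinates and degree two in their conjugates. Hence $|\omega|^2p(K)\in U\bar U$ for every polynomial $p$ of degree at most $k$. Such polynomials therefore span a space of functions of dimension at most
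$$(\dim U)^2\le\left[r^n\binom{4kr+2r^2}{2r^2}\binom{2k+nm}{nm}\right]^2.\tag{7}$$

*Step 4: using separation.* Denote the kernels by $K^{(1)},\dots,K^{(N)}$, and set $k=2\lceil16\log N\rceil$. The polynomials
$$p_a(K)=\Big(1-\frac{\|K-K^{(a)}\|_n^2}{16\delta^2}\Big)^{k/2}$$
have degree $k$. They satisfy $p_a(K^{(a)})=1$ and $0\le p_a(K^{(b)})\le1/N$ for $b\ne a$. By strict diagonal dominance they are independent, so (7) gives
$$\log N\le2n\log r+4r^2\log\Big(e+\frac{2ek}r\Big)+2nm\log\Big(e+\frac{2ek}{nm}\Big).\tag{8}$$

Put $H=nm+r^2\log r$, and suppose that $\log N=uH$ with $u\ge1$. Then $k\le34uH$. Each of $n\log r$, $r^2$, $nm$ and $nm\log(H/nm)$ is at most $H$. Moreover,
$$r^2\log(1+H/r)\le r^2\log r+r^2\log(1+H/r^2)\le2H .$$
Thus (8) implies $u\le C(1+\log u)$, so $u$ is bounded by an absolute constant. ∎

### A.3 Covers under a Cholesky Tolerance

Let $\mathcal B_R$ be the set of $n\times n$ matrices $(\langle x_i,y_j\rangle)$, where the vectors lie in a real inner-product space and satisfy $\|x_i\|\le R$ and $\|y_j\|\le1$.

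**Lemma 3 (Hyperplane rounding).** *For every $\varrho>0$, the set $\mathcal B_R$ has a $\varrho$-cover in $\|\cdot\|_n$ of log-size at most $Cn(1+R^2/\varrho^2)$.*

*Proof.* Assume $R>0$ and divide the $x_i$ by $R$. Add mutually orthogonal components so that all $2n$ vectors have unit length. For a standard Gaussian vector $g$, Grothendieck's identity states that
$$\mathbb E\,\operatorname{sgn}\langle g,x_i\rangle\operatorname{sgn}\langle g,y_j\rangle=\tfrac2\pi\arcsin\langle x_i,y_j\rangle .$$
Average $L$ independent copies of this sign matrix, and apply $v\mapsto R\sin(\pi v/2)$ to each entry. The expected squared error is at most $\pi^2R^2/(4L)$. At most $4^{nL}$ matrices can arise. Take $L=\lceil\pi^2R^2/(4\varrho^2)\rceil$. ∎

**Lemma 4 (Covering the states).** *Let $0<\eta\le1/20$. There is a family of $n$-tuples $(\sigma_1,\dots,\sigma_n)$ of pure-state projectors, of log-size at most*
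$$C\big(n\sqrt r\log(1/\eta)+r^2\log^3(r/\eta)\big),$$
*with the following property. Every $K\in\mathcal Q(n,r,\eta^2)$ has a realization with $\max_i\|\rho_i-\sigma_i\|\le12\sqrt\eta$ for some tuple in the family.*

*Proof.* Realize $K$ in $\mathbb C^n$ and let $V$ be the span of its pivot projectors. Then $\dim V\le r$ and $\operatorname{dist}(\rho_i,V)\le\eta$ for all $i$.

*Step 1: a small set of states gives bounded coefficients.* Consider the augmented vectors $(\rho_i,\eta e_i)$, whose Gram matrix is $K+\eta^2I$. Select them one at a time, as long as some vector is farther than $3\eta$ from the span of those already selected. The final index set $S$ satisfies
$$\det(I+K_{SS}/\eta^2)\ge9^{|S|}.$$

Splitting the $\rho_i$ along $V$ and $V^\perp$ gives $K_{SS}/\eta^2=G_1+G_2$ with both terms PSD. Here $\operatorname{rank}G_1\le r$, $\operatorname{tr}G_1\le|S|/\eta^2$ and $\operatorname{tr}G_2\le|S|$. By the AM–GM inequality,
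$$\det(I+G_1+G_2)\le\det(I+G_1)\det(I+G_2)\le\Big(1+\frac{|S|}{r\eta^2}\Big)^r2^{|S|}\le\eta^{-2r}(2e)^{|S|}.$$
Since $\log(9/(2e))>1/2$, we obtain $|S|\le h:=\min\{n,\lfloor4r\log(1/\eta)\rfloor\}$. By the stopping condition, each $\rho_i$ is within $3\eta$ of a combination $\sum_{b\in S}c_b\rho_b$ with $\|c\|_2\le3$.

*Step 2: rounding the subspace.* Apply a unitary so that the states indexed by $S$ lie in the first $h$ coordinates. Round their projectors to a fixed $(\eta/\sqrt h)$-net of pure states, and let $W$ be the span of the rounded projectors. Then $\operatorname{dist}(\rho_i,W)\le6\eta$ for all $i$.

Project an orthonormal basis of $V$ onto $W$. Round the resulting vectors to a fixed $(\eta/\sqrt r)$-net of the unit ball of $W$, and let $V'$ be their span. Then $\dim V'\le r$, and
$$\operatorname{dist}(\rho_i,V')\le\|\rho_i-\Pi_W\rho_i\|+\|\Pi_W(\rho_i-\Pi_V\rho_i)\|+\operatorname{dist}(\Pi_W\Pi_V\rho_i,V')\le8\eta .$$
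The number of possible spaces $V'$ is at most
$$(C\sqrt h/\eta)^{2h^2}(C\sqrt r/\eta)^{hr}\le\exp\big(Cr^2\log^3(r/\eta)\big).$$

*Step 3: rounding the states.* Put $\delta=4\sqrt\eta$, so that $8\eta=\delta^2/2$. For each $V'$, choose a maximal set of pure states within $8\eta$ of $V'$ that is $2\delta$-separated in trace distance. If $\delta>1/2$, this set has at most one element. Otherwise Theorem 1 bounds its log-size by $C\sqrt r\log(1/\eta)$. By maximality, each $\rho_i$ is within $2\sqrt2\,\delta\le12\sqrt\eta$ of one of its elements. Take all $n$-tuples from each of these sets. ∎

### A.4 Upper Bounds

**Lemma 5 (Risk of least squares).** *For $K\in\mathcal K$, Algorithm 1 satisfies*
$$\mathbb E\|\widehat K-K\|_n^2\le\frac{2\varepsilon^2}3+\frac6T\log\sum_{F\in\mathcal N}e^{-T\|F-K\|_n^2/6}.$$

*Proof.* Let $L_F$ be the squared loss of $F$ on the sample minus that of $K$. One shot $o$ at $(i,j)$ contributes $v^2+2v(K_{ij}-o)$, where $v=F_{ij}-K_{ij}\in[-1,1]$. Conditionally on the pair, Hoeffding's lemma gives
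$$\mathbb E\,e^{-v^2-2v(K_{ij}-o)}\le e^{-v^2/2}\le1-v^2/3 .$$
By independence, $\mathbb E e^{-L_F}\le e^{-T\|F-K\|_n^2/3}$. Summing over $F$ yields
$$\mathbb E\exp\big(T\|\widehat K-K\|_n^2/6-L_{\widehat K}\big)\le\sum_{F\in\mathcal N}e^{-T\|F-K\|_n^2/6}.$$
Some $F_0\in\mathcal N$ is within $\varepsilon/3$ of $K$, so $\mathbb EL_{\widehat K}\le\mathbb EL_{F_0}\le T\varepsilon^2/9$. Jensen's inequality completes the proof. ∎

In particular, $T\ge18\varepsilon^{-2}\log|\mathcal N|$ shots suffice. Also, $|\mathcal N|$ is at most the size of any $(\varepsilon/7)$-cover of $\mathcal K$.

**Proof of the upper bound in Theorem 4.** We give three $(\varepsilon/7)$-covers of $\mathcal Q(n,r,\tau)$. The smallest of them yields the claimed bound.

1. Every fidelity kernel lies in $\mathcal B_1$. Lemma 3 gives log-size $Cn/\varepsilon^2$.

2. Cholesky elimination gives $K=GG^\top+R$, where the rows of $G$ lie in the unit ball of $\mathbb R^r$ and $R\in\mathcal B_\tau$. Round the rows of $G$ to accuracy $c\varepsilon$, and cover $\mathcal B_\tau$ by Lemma 3. Since $\tau\le\varepsilon$, the log-size is at most $Cnr\log(1/\varepsilon)$.

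3. Apply Lemma 4 with $\eta=\max\{\sqrt\tau,\varepsilon^2\}\le1/20$, and write
$$K_{ij}=\langle\sigma_i,\sigma_j\rangle+\langle\rho_i-\sigma_i,\rho_j\rangle+\langle\sigma_i,\rho_j-\sigma_j\rangle .$$
The second matrix and the transpose of the third lie in $\mathcal B_{12\sqrt\eta}$. Lemmas 3 and 4 give log-size at most
$$C\big(n\sqrt r\log(1/\varepsilon)+n\sqrt\tau/\varepsilon^2+r^2\log^3(r/\varepsilon)\big).\qquad∎$$

**Proof of the upper bound in Theorem 3.** The first cover above gives $Cn/\varepsilon^4$ shots. For the other bound, let $H\ge1$ be the right side of Theorem 2 and put $\delta=\varepsilon/3$.

Within $\mathcal Q(n,r,0)$, every ball of radius $2\varrho$ is covered by at most $e^H$ balls of radius $\varrho$. To see this, apply Theorem 2 to a maximal $\varrho$-separated subset of the ball. Iterating down to radius $\delta/4$ shows that at most $e^{(j+2)H}$ points of $\mathcal N$ lie within $2^j\delta$ of $K$.

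For $T\ge24H/\delta^2$, the sum in Lemma 5 is therefore at most
$$e^{2H}+\sum_{j\ge1}e^{(j+2-4^j)H}\le e^{3H}.$$
The risk is at most $2\varepsilon^2/3+18H/T\le\varepsilon^2$. ∎

**Proof of Corollary 1.** Lemma 4 with $\eta=\varepsilon^2$ gives a list of at most $e^H$ fidelity kernels, where
$$H=C\big(n\sqrt r\log(1/\varepsilon)+r^2\log^3(r/\varepsilon)\big).$$
One of them is within $24\varepsilon$ of $K$ in every entry.

Sample $M=\lceil100(H+6)\rceil$ independent uniform pairs. By Hoeffding's inequality, $C\varepsilon^{-2}\log M$ shots per pair make all estimates $\varepsilon$-accurate with probability at least $0.995$. Return any listed kernel within $25\varepsilon$ of all the estimates. On this event such a kernel exists, and it is within $26\varepsilon$ of $K$ on every sampled pair.

Consider a listed kernel that errs by more than $26\varepsilon$ on more than 1% of the entries. The sample misses all those entries with probability at most $e^{-M/100}$. A union bound over the list gives failure probability at most $e^{-6}<0.005$. ∎

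### A.5 Lower Bounds

All the lower bounds come from one construction. Put $\gamma=200\varepsilon$. Let $d,h\ge1$ be integers with
$$\gamma^2d\le1/4,\qquad h\le n/3,\qquad d+1\le n/3 .$$
In $\mathbb R^{d+1}$, with basis $e_0,\dots,e_d$, define
$$a_j=\frac{e_0+e_j}{\sqrt2}\quad(1\le j\le d),\qquad b_i=\frac{(1,\theta_i)}{\sqrt{1+|\theta_i|^2}}\quad(1\le i\le h),$$
where $\theta_i\in[-\gamma,\gamma]^d$ is unknown.

Form a list of $n$ vectors. It contains each $a_j$ exactly $\lfloor n/(3d)\rfloor$ times and each $b_i$ exactly $\lfloor n/(3h)\rfloor$ times. Fill the remaining places with $e_0,\dots,e_d$, using each at least once. Let $u_{pq}$ be the inner products of the listed vectors, and set
$$K^{\mathcal Q}_{pq}=u_{pq}^2,\qquad K^{\mathcal P}_{pq}=(1+u_{pq})/2 .$$
The first is a fidelity kernel. The second lies in $\mathcal P(n,d+2)$.

**Lemma 6 (Information bound).** *For either family, any adaptive procedure with $\mathbb E\|\widehat K-K\|_n^2\le\varepsilon^2$ for all $\theta$ needs $T\ge hd/(20000\,\varepsilon^2)$ shots.*

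*Proof.* Give the coordinates $\theta_{ij}$ independent priors with density $\gamma^{-1}\cos^2(\pi x/(2\gamma))$ on $[-\gamma,\gamma]$. This density has Fisher information $\pi^2/\gamma^2$. By conditioning on internal randomness, it suffices to bound the Bayes risk of deterministic procedures.

*Information per shot.* The derivative of $\theta_i\mapsto b_i$ has operator norm at most one, and its range is orthogonal to $b_i$. An inner product $u=u_{pq}$ involves at most two of the $b_i$, so $|\nabla_\theta u|^2\le2(1-u^2)$. In either family, the trace of the Fisher information of one shot is therefore
$$\frac{|\nabla_\theta K_{pq}|^2}{K_{pq}(1-K_{pq})}\le8 .$$
When $K_{pq}\in\{0,1\}$, the gradient vanishes and the shot contributes zero.

The score of an adaptive transcript is a sum of martingale differences, one for each shot. If $I_{ij}$ is the prior mean of the transcript's Fisher information about $\theta_{ij}$, it follows that $\sum_{i,j}I_{ij}\le8T$.

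*Sensitivity of the entries.* Let $g_{ij}$ be the kernel value between $b_i$ and $a_j$. Since $|\theta_i|\le1/2$, their inner product satisfies
$$u=\frac{1+\theta_{ij}}{\sqrt{2(1+|\theta_i|^2)}}\ge\frac14,\qquad
\frac{\partial u}{\partial\theta_{ij}}=\frac{1+|\theta_i|^2-\theta_{ij}^2-\theta_{ij}}{\sqrt2\,(1+|\theta_i|^2)^{3/2}}\ge\frac14 .$$
Thus $\partial g_{ij}/\partial\theta_{ij}\ge1/8$ in both families.

*The van Trees inequality.* Let $\widehat g_{ij}$ be the average of $\widehat K$ over the entries that pair a copy of $b_i$ with a copy of $a_j$. Let $\Lambda_{ij}$ be the $\theta_{ij}$-derivative of the log joint density of $\theta$ and the transcript. Then $\mathbb E\Lambda_{ij}^2=I_{ij}+\pi^2/\gamma^2$.

There are finitely many transcripts, their probabilities are smooth in $\theta$, and the prior vanishes at the boundary. Integration by parts gives
$$\mathbb E\big[(\widehat g_{ij}-g_{ij})\Lambda_{ij}\big]=\mathbb E\,\frac{\partial g_{ij}}{\partial\theta_{ij}}\ge\frac18 .$$
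By Cauchy–Schwarz,
$$\mathbb E(\widehat g_{ij}-g_{ij})^2\ge\frac1{64\,(I_{ij}+\pi^2/\gamma^2)} .$$

Each pair $(i,j)$ accounts for at least $n^2/(18hd)$ entries of the matrix. By convexity,
$$\varepsilon^2\ge\frac1{18hd}\sum_{i,j}\mathbb E(\widehat g_{ij}-g_{ij})^2\ge\frac{1}{1152\,\big(8T/(hd)+\pi^2/\gamma^2\big)} .$$
Substituting $\gamma=200\varepsilon$ proves the lemma. ∎

**Proof of the lower bounds in Theorems 3 and 4.** Put $d_0=\lfloor(400\varepsilon)^{-2}\rfloor\ge1$. We apply Lemma 6 with four choices of parameters.

1. Take $h=\lfloor n/3\rfloor$ and $d=\min\{\lfloor\sqrt r\rfloor-1,d_0\}$. Then $\operatorname{rank}K^{\mathcal Q}\le(d+1)^2\le r$. This gives the bound $cn\varepsilon^{-2}\min\{\sqrt r,\varepsilon^{-2}\}$ for $\mathcal Q(n,r,0)$.

2. Take $h=\lfloor r/4\rfloor$ and $d=\min\{\lfloor r/4\rfloor,d_0\}$. There are at most $h+2d+1\le r$ distinct states, so $\operatorname{rank}K^{\mathcal Q}\le r$. This gives $cr\varepsilon^{-2}\min\{r,\varepsilon^{-2}\}$ for $\mathcal Q(n,r,0)$.

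3. Take $h=\lfloor n/3\rfloor$ and $d=\min\{\lfloor r/4\rfloor,d_0\}$. Then $K^{\mathcal P}\in\mathcal P(n,r)$. This gives $cn\varepsilon^{-2}\min\{r,\varepsilon^{-2}\}$ for $\mathcal P(n,r)$.

4. If $\sqrt\tau\ge\gamma^2$, take $h=\lfloor n/3\rfloor$ and $d=\min\{\lfloor r/4\rfloor,\lfloor\sqrt\tau/\gamma^2\rfloor\}$. Then $\gamma^2d\le\sqrt\tau\le1/4$. Use the $2d+1\le r$ states $e_0,\dots,e_d,a_1,\dots,a_d$ as pivots. The span of their projectors contains $e_0e_0^\top$ and every $e_0e_j^\top+e_je_0^\top$. Each $b_ib_i^\top$ is therefore within $|\theta_i|^2\le\sqrt\tau$ of this span, so $K^{\mathcal Q}\in\mathcal Q(n,r,\tau)$. This gives $cn\varepsilon^{-2}\min\{r,\sqrt\tau/\varepsilon^2\}$ for $\mathcal Q(n,r,\tau)$.

The first three choices prove the lower bounds in Theorem 3.

For Theorem 4, note that $\mathcal Q(n,r,0)\subset\mathcal Q(n,r,\tau)$. If $\sqrt\tau<\gamma^2$, then $\sqrt\tau/\varepsilon^2$ is bounded by an absolute constant, so the fourth bound follows from the first. Finally,
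$$D\le\min\{\sqrt r,\varepsilon^{-2}\}+\min\{r,\sqrt\tau/\varepsilon^2\},$$
so the first and fourth bounds together give $T^\star(\mathcal Q(n,r,\tau),\varepsilon)\ge cnD/\varepsilon^2$. ∎
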